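# CliqueMerge: Counting Markov Equivalent DAGs in Subcubic Time and Designing Experiments in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data determine a causal DAG only up to its Markov Equivalence Class (MEC), and the size of this class measures how much remains to be learned from interventions. For $n$ variables, LazyIter computes the size in exponential time. Later algorithms are polynomial, but their worst-case bounds are at least cubic even if arithmetic on long integers is charged at unit cost. We prove two identities on the clique tree that remove the recursion from the problem. They give the exact size in $O(n^{2.69})$ time, including the cost of arithmetic, and in $O(n\Delta^2)$ operations for maximum degree $\Delta$. We also show that counting is at least as hard as triangle detection. We then turn to the single-node intervention that minimizes the worst-case class size. Earlier algorithms examine exponentially many intervention results per node. We show that $O(n^4\log n)$ suffice, which gives a polynomial-time algorithm. An optimal passive design with at most $b$ targets can be found in time $n^{3b+O(1)}$.

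## 1 Introduction

A causal structure is usually described by a Directed Acyclic Graph (DAG). DAGs that encode the same conditional independencies form a Markov Equivalence Class (MEC), and interventions are in general needed to distinguish them. He and Geng (2008) proposed choosing the intervention that leaves the smallest class in the worst case. This criterion raises two problems: counting the DAGs in a class, and finding the worst result of an intervention.

Consider a graph with $n$ nodes, $m$ edges, maximum degree $\Delta$ and $k\le n$ maximal cliques. Early counting methods condition on the root of the DAG or use dynamic programming on a clique tree, and are exponential in the worst case (He et al., 2015; Ghassami et al., 2019; Talvitie and Koivisto, 2019). AhmadiTeshnizi et al. (2020) introduced LazyIter, which lists the results of a single-node intervention, and used it to count in $O(2^n2^\Delta(n\Delta+\Delta^3))$ operations. Wienöbst et al. (2021, 2023) gave the first polynomial algorithm, Clique-Picking, which takes $O(k^2m)=O(n^4)$ operations. Liu et al. (2025) reduced the cost of generating its subproblems to $O(k^2)$ per recursive call. There can be order $k$ calls, so the resulting bound is cubic in $k$. All these bounds charge one unit for arithmetic on integers that can have $\Theta(n\log n)$ bits.

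Fast counting does not settle the second problem, because one intervention can have $2^\Delta$ results. The design algorithms of AhmadiTeshnizi et al. (2020) and Wienöbst et al. (2023) go through all of them. The passive design algorithm of the former paper also fills a table with $3^n$ entries.

In this paper we attach one number to each maximal clique and each separator, and compute all these numbers in a single pass that merges the clique tree together. For experiment design, we show that large classes come only from parent sets of a restricted form. All our algorithms are deterministic and exact. The contributions are the following:

- We count with $O(k^2)$ set comparisons and $O(k^2+n)$ arithmetic operations. Including the cost of long arithmetic, the time is $O(n^{2.69})$. To our knowledge this is the first subcubic bound for exact counting in either cost model. For sparse graphs, $O(n\Delta^2)$ operations suffice.
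- In the active setting, we find an optimal target for the criterion of He and Geng in polynomial time on every graph. To our knowledge all earlier exact algorithms are exponential.
- In the passive setting, we find an optimal design with at most $b$ targets in time $n^{3b+O(1)}$. We also show that the problem, with node costs, is NP-hard and W[2]-hard in $b$.

Section 2 fixes the terminology. Section 3 presents the identities and the merging procedure. Sections 4 and 5 treat counting and experiment design, and Section 6 gives an example. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Graph Terminology

Throughout, $G(V,E)$ is an undirected connected chordal graph (UCCG). We write $ne(v)$ for the neighbors of $v$, and $ne(C)$ for the nodes outside $C$ with a neighbor in $C$. The parents of $v$ in a DAG $D$ are $pa_D(v)$. We abbreviate $Q\cup\{v\}$ and $Q\setminus\{v\}$ to $Q+v$ and $Q-v$. The empty set is a clique.

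A *clique tree* $\mathcal T$ is a tree on the maximal cliques of $G$, called *bags*, in which the bags containing any given node are connected. It can be built in linear time, and its at most $n$ bags have total size $O(n+m)$ (Blair and Peyton, 1993). We call a tree edge $KK'$ a *separator* and treat it as the set $K\cap K'$. This set is nonempty because $G$ is connected.

Bags and separators are the *elements* of $\mathcal T$. Distinct tree edges are distinct elements even if their sets coincide. Put $\operatorname{sg}(L)=1$ for a bag and $\operatorname{sg}(L)=-1$ for a separator. We use three standard facts:

- The elements containing a given clique form a nonempty subtree.
- The signs of the elements of a nonempty subtree sum to $1$.
- Subtrees that pairwise share a bag have a common bag (the Helly property).

An *operation* is a machine step or one arithmetic operation on numbers of polynomial length, as in earlier work. *Time* is measured on a RAM with $O(\log n)$-bit words, so it includes the cost of long arithmetic. The notation $\tilde O$ hides logarithmic factors, $\omega$ is the exponent of matrix multiplication in characteristic zero, and $\varepsilon>0$ is an arbitrary constant. Two $\ell$-bit integers can be multiplied in time $\tilde O(\ell)$, and two $q\times q$ matrices of such integers in time $\tilde O(q^{\omega+\varepsilon}\ell)$.

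### 2.2 Causal Model

An MEC is represented by its essential graph, whose chain components are UCCGs that can be oriented independently. We therefore work with one UCCG $G$. Its class $MEC(G)$ consists of the acyclic orientations of $G$ without v-structures, that is, those in which every parent set is a clique.

Suppose that observational data are available and that we intervene separately on each node of a set $T$. We use the following known facts.

**(F1)** Two DAGs of $MEC(G)$ remain equivalent exactly when each node of $T$ has the same parents in both. Each resulting class $MEC(R)$ is represented by an interventional essential graph $R$, whose chain components are induced UCCGs. Its members arise by choosing a member of $MEC(C)$ independently for each chain component $C$ (Hauser and Bühlmann, 2012).

**(F2)** A further intervention on $v$ affects only the chain component containing $v$, and acts on it as on an observational essential graph (Hauser and Bühlmann, 2014, Lemma 1).

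**(F3)** The results of intervening on $v$ correspond to the cliques $P\subseteq ne(v)$, with $P$ the parent set of $v$ (AhmadiTeshnizi et al., 2020, Proposition 1). The essential graph for a given $P$ can be built in linear time (Wienöbst et al., 2023).

We write $\mathcal{IR}_T(G)$ for the set of possible results $R$.

## 3 CliqueMerge

We begin with a situation in which part of a DAG can be reordered freely.

**Definition 1.** Let $S\subseteq Q$ be cliques. The pair $(S,Q)$ is a *block* of $D\in MEC(G)$ if $S\subseteq pa_D(y)\subseteq Q$ for every $y\in Q\setminus S$. The clique $Q$ is *initial* in $D$ if $(\emptyset,Q)$ is a block of $D$.

**Lemma 1.** *Let $(S,Q)$ be a block of $D$. Reorienting the edges inside $Q\setminus S$ according to any linear order gives a member of $MEC(G)$ that also has the block $(S,Q)$.*

This is a form of the covered edge reversals of Chickering (1995). Define the *weight* $f(Q)$ as the number of DAGs of $MEC(G)$ in which $Q$ is initial and has a prescribed internal order. By Lemma 1 it does not depend on that order. Every clique can start a lexicographic breadth-first search, and orienting $G$ along the search gives a member of $MEC(G)$ (see Hauser and Bühlmann, 2014). Hence $1\le f(Q)\le n!$. Our goal is $f(\emptyset)=|MEC(G)|$.

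The elements of $\mathcal T$ that strictly contain $Q$ form a forest. Its components are the *flowers* of $Q$. Both the weights and the flowers of separators appear in Wienöbst et al. (2021), where each weight is computed recursively as a product of sizes of smaller classes. The next theorem relates the weights directly to each other.

**Theorem 1.** *The following statements hold.*

*(a) For every clique $Q$ and every flower $F$ of $Q$,*
$$f(Q)=\sum_{L\in F}\operatorname{sg}(L)\,(|L|-|Q|)!\,f(L).\tag{1}$$
*In particular, $|MEC(G)|=\sum_{L\in\mathcal T}\operatorname{sg}(L)\,|L|!\,f(L)$.*

*(b) The product of the weights of the bags equals the product of the weights of the separators.*

A separator has a flower at each of its ends. Equating the two instances of (1) fixes the scale of the weights on one side relative to the other. Algorithm 1 does this by cross-multiplication, and part (b) shows that the final scale is exactly $1$.

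**Algorithm 1 (CliqueMerge).** Input: a UCCG $G$. Output: $|MEC(G)|$.

1. Build $\mathcal T$. Start from the forest of isolated bags, and set $a(K)=1$ for each bag $K$.
2. For each separator $S$, in order of nonincreasing size, with ends $K_1$ and $K_2$:
   - For $i=1,2$, let $F_i$ be the flower of $S$ containing $K_i$, and compute $y_i=\sum_{L\in F_i}\operatorname{sg}(L)(|L|-|S|)!\,a(L)$.
   - Multiply all values in the component of $K_1$ by $y_2$, and all values in the component of $K_2$ by $y_1$.
   - Add $S$ to the forest, and set $a(S)=y_1y_2$.
3. Return $\sum_{L\in\mathcal T}\operatorname{sg}(L)\,|L|!\,a(L)$.

**Proposition 1.** *Algorithm 1 ends with $a(L)=f(L)$ for all elements $L$, and returns $|MEC(G)|$. All values $a(L)$ and $y_i$ that occur are positive integers at most $n!$.*

## 4 Computing Size of MEC

Our main counting result describes three implementations of this procedure.

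**Theorem 2.** *For a UCCG $G$ with $n\ge2$, the number $|MEC(G)|$ can be computed exactly*

*(a) from a clique tree, with $O(k^2)$ set comparisons and $O(k^2+n)$ additions, subtractions and multiplications of $O(n\log n)$-bit integers, and with $O(km)$ operations in total;*

*(b) with $O(n\Delta^2)$ operations over the rationals;*

*(c) in time $O(n^{(3+\omega)/2+\varepsilon})$.*

Part (a) saves a factor $k$ over the bound for Clique-Picking, and part (b) is linear for bounded degree. Since $\omega<2.372$ (Vassilevska Williams et al., 2024), part (c) gives time $O(n^{2.69})$. The bound $\omega\le9/4$ in a recent preprint (OpenAI, 2026) lowers the exponent to $21/8+\varepsilon$. Multiplying over chain components extends the theorem to all observational and interventional essential graphs.

Part (c) needs a further idea, since $n^2$ operations on long integers take about $n^3$ time. We process about $\sqrt n$ separators of similar size together. After a common factor is removed, their factorial coefficients are short, and their sums (1) become matrix products.

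The next reduction explains why matrix multiplication enters.

**Proposition 2.** *Let $X_1,\dots,X_q,Y_1,\dots,Y_q\subseteq\{1,\dots,d\}$, and let $c$ be the number of pairs $(i,j)$ with $X_i\cap Y_j=\emptyset$. In time $O(qd+d^2)$ one can build a UCCG $G$ on $2q+3d$ nodes with*
$$|MEC(G)|=(3d)!+3qd\cdot d!\,(2d)!+c\,d^2(d!)^3 .$$
*Consequently, if $\gamma\ge2$ and MEC sizes can be computed in time $\tilde O(n^\gamma)$, then triangles in $n$-node graphs can be detected in time $\tilde O(n^\gamma)$. This holds even if sizes are computed only modulo a given prime of $O(\log n)$ bits.*

Algorithm 1 never divides. Modulo such a prime it therefore runs in time $O(n^{\omega+\varepsilon})$, with one matrix product for the set comparisons. An exponent below $\omega$ for this version would detect triangles faster than matrices can be multiplied.

## 5 Experiment Design

For a set $T$ of single-node targets, the objective to be minimized is
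$$W(T)=\max_{R\in\mathcal{IR}_T(G)}|MEC(R)|.$$
This is the first of the two objectives of AhmadiTeshnizi et al. (2020). We do not treat their second one, the number of oriented edges.

### 5.1 Active Learning

In each round of active learning we choose one node $v$. Let $N_v(P)$ be the number of $D\in MEC(G)$ with $pa_D(v)=P$, and let $M_v=\max_PN_v(P)=W(\{v\})$. Define
$$\mathcal S_v=\{\emptyset\}\cup\{ne(x)\cap ne(v): x\in V\setminus(ne(v)+v)\}.$$
Call $(S,K)$ *admissible* if $S\in\mathcal S_v$, $K$ is a bag containing $v$, and $S\subseteq K-v$. There are at most $n^2$ admissible pairs.

**Lemma 2.** *Every $D\in MEC(G)$ has an admissible pair $(S,K)$ as a block. The pair can be chosen so that $(S,pa_D(v)+v)$ is also a block of $D$.*

All orders inside a block occur equally often. A parent set that splits the block evenly is therefore much less frequent than one that puts $v$ at an end. For $\lambda\ge1$, let $\mathcal H_v(\lambda)$ consist of the sets $P$ for which some admissible pair satisfies
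$$S\subseteq P\subseteq K-v\qquad\text{and}\qquad\binom{|K|-|S|-1}{|P|-|S|}\le\lambda n^2 .$$

**Theorem 3.** *For every node $v$ of a UCCG $G$, the following statements hold.*

*(a) Every $P$ with $N_v(P)\ge M_v/\lambda$ belongs to $\mathcal H_v(\lambda)$.*

*(b) The family $\mathcal H_v(\lambda)$ has $O(\lambda n^4\log(2\lambda n))$ members, and can be listed in $O(n)$ times this many steps.*

*(c) $M_v\ge|MEC(G)|/n^2$.*

**Algorithm 2 (Active learning).**

1. For each $v\in V$ and each $P\in\mathcal H_v(1)$, build the essential graph by (F3) and compute $N_v(P)$ by Theorem 2(c).
2. Return a node $v$ for which the largest of these values is smallest.

By Theorem 3(a), the largest value found for $v$ is $M_v$. There are $O(n^5\log n)$ evaluations, each taking time $O(n^{2.69})$. This proves the following.

**Corollary 1.** *A node $v$ minimizing $W(\{v\})$ can be found in time $O(n^8)$.*

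### 5.2 Passive Learning

Now each node has a cost, and all targets are chosen in advance subject to a budget. By Theorem 3(c), some result of $t$ interventions retains at least a fraction $n^{-2t}$ of the DAGs. Smaller classes can be discarded as soon as they appear.

**Algorithm 3 (Evaluating a passive design).** Input: $G$ and $T=\{v_1,\dots,v_t\}$. Output: $W(T)$.

1. Set $\theta=|MEC(G)|/n^{2t}$ and $\mathcal L_0=\{G\}$.
2. For $i=1,\dots,t$ and each $R\in\mathcal L_{i-1}$:
   - In the chain component of $R$ containing $v_i$, list $\mathcal H_{v_i}(\lambda_R)$, where $\lambda_R=|MEC(R)|/\theta$.
   - Refine $R$ by each listed parent set. Put the result in the set $\mathcal L_i$ if its class has size at least $\theta$.
3. Return the largest class size in $\mathcal L_t$.

**Theorem 4.** *Algorithm 3 computes $W(T)$ in time $n^{2|T|+O(1)}$. Hence a best affordable design with at most $b$ targets can be found in time $n^{3b+O(1)}$.*

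Unless $\mathrm{FPT}=\mathrm{W}[2]$, the exponent for finding the design must grow with $b$.

**Proposition 3.** *With positive integer costs and budget $b$, minimizing $W(T)$ is NP-hard, and is W[2]-hard with parameter $b$.*

## 6 Worked Example

We have not run experiments. As an illustration, take the bags $K_1=\{1,2,3\}$, $K_2=\{2,3,4,5\}$ and $K_3=\{2,3,5,6\}$, joined in a path.

Algorithm 1 first processes $\{2,3,5\}$. Both flowers are single bags, so all values remain $1$. For $\{2,3\}$, the flower at $K_1$ gives $y_1=1$ and the other flower gives $y_2=2!+2!-1!=3$. Thus $K_1$ and $\{2,3\}$ receive weight $3$. The output is
$$3!\cdot3+4!+4!-3!-2!\cdot3=54,$$
which agrees with the value found for this graph by Wienöbst et al. (2021).

## 7 Conclusion

Two identities on the clique tree determine the size of a Markov equivalence class and give a subcubic algorithm for it. Reordering inside blocks confines the large interventional classes to a short list, which makes minimax design polynomial for every fixed number of targets. It remains open whether the full integer $|MEC(G)|$ can be computed in time $O(n^{\omega+\varepsilon})$. It would also be useful to lower the exponent in Corollary 1, which we have not optimized.

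## A Appendices

### A.1 Proof of Lemma 1

Put $B=Q\setminus S$. Parent sets of nodes outside $B$ do not change. Those of nodes in $B$ still lie between $S$ and $Q$. So all parent sets are cliques, and the block condition is preserved.

A new directed cycle would have to meet $B$ without lying inside $B$. It would leave $B$ at some node $y$ and next enter $B$ from some $s\in S$. The path from $y$ to $s$ is present in $D$, and so is the edge $s\to y$. This contradicts the acyclicity of $D$. ∎

### A.2 Proof of Theorem 1

**(a)** We prove (1) together with
$$f(Q)=\sum_{L\supseteq Q}\operatorname{sg}(L)(|L|-|Q|)!\,f(L)\tag{2}$$
by downward induction on $|Q|$. If $Q$ is maximal, it has no flowers and the sum in (2) has the single term $f(Q)$.

Otherwise let $F$ be a flower of $Q$, and put $H=\bigcup_{L\in F}L\setminus Q$. For $x\in H$, the elements containing $Q+x$ form a subtree that meets $F$. They all strictly contain $Q$, so they all lie in $F$. It follows that any node outside $Q+x$ that is adjacent to all of $Q+x$ belongs to $H$. Moreover $G[H]$ is connected, since adjacent bags of $F$ share a node outside $Q$.

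Fix an order on $Q$, and let $D$ be counted by $f(Q)$. The DAG $D[H]$ has exactly one source $x$, because a shortest path between two sources would contain a v-structure. All nodes of $Q$ are parents of $x$. Any other parent would be adjacent to all of $Q+x$ and would lie in $H$, which is impossible. Thus $Q+x$ is initial, with $x$ last. Conversely, if $Q+x$ is initial with $x$ last, then $Q$ is initial and $x$ is the source of $D[H]$. Applying (2) to each $Q+x$ gives
$$f(Q)=\sum_{x\in H}f(Q+x)=\sum_{x\in H}\ \sum_{L\in F,\ x\in L}\operatorname{sg}(L)(|L|-|Q|-1)!\,f(L).$$
Each $L\in F$ occurs for exactly $|L|-|Q|$ nodes $x$. This proves (1).

Suppose $Q$ has $r$ flowers. The subtree of elements containing $Q$ consists of these flowers and $r-1$ separators equal to $Q$. The right side of (2) is therefore $rf(Q)-(r-1)f(Q)=f(Q)$, which completes the induction. The formula for $|MEC(G)|$ is (2) with $Q=\emptyset$.

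**(b)** For a nonempty connected set $C$ such that $ne(C)$ is a clique, let $\phi(C)$ be the weight of $ne(C)$ in the UCCG $G[C\cup ne(C)]$.

Fix an order on a clique $Q$, and direct all edges between $Q$ and $V\setminus Q$ away from $Q$. In any completion of this orientation, a directed cycle must lie inside one component $C$ of $G[V\setminus Q]$. The parents of a node of $C$ lie in $C\cup ne(C)$. So the conditions for membership in $MEC(G)$ apply to each component separately, and
$$f(Q)=\prod_{C\text{ a component of }G[V\setminus Q]}\phi(C).$$

Substitute this into $\prod_{L\in\mathcal T}f(L)^{\operatorname{sg}(L)}$, and fix a set $C$ that occurs. Let $\mathcal A$ be the subtree of elements containing $ne(C)$. Let $\mathcal B$ be the set of elements meeting $C$, which is a subtree because $C$ is connected. The set $C$ is a component of $G[V\setminus L]$ exactly when $L\in\mathcal A\setminus\mathcal B$.

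For $u\in ne(C)$, consider the subtree of elements containing $u$. These subtrees pairwise share a bag, and each shares a bag with $\mathcal B$. By the Helly property, $\mathcal A\cap\mathcal B$ is a nonempty subtree. The exponent of $\phi(C)$ is thus
$$\sum_{L\in\mathcal A}\operatorname{sg}(L)-\sum_{L\in\mathcal A\cap\mathcal B}\operatorname{sg}(L)=1-1=0.$$
Hence the product equals $1$. ∎

### A.3 Proof of Proposition 1

We show that every component $C$ of the current forest satisfies
$$a(L)=c_Cf(L)\quad\text{for all }L\in C,\qquad\text{where }c_C=\prod_{L'\in C}f(L')^{-\operatorname{sg}(L')}.$$
This holds for isolated bags. Suppose $S$ joins the components $C_1$ and $C_2$. All separators in $F_i$ are larger than $S$ and have already been added, so $F_i\subseteq C_i$. By (1), $y_i=c_{C_i}f(S)>0$. After the update, $a(L)=c_{C_1}c_{C_2}f(S)f(L)$ on the whole merged component, including at $L=S$. This is the invariant for that component.

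At the end $c_{\mathcal T}=1$ by Theorem 1(b), and the output is correct by Theorem 1(a). Values are only ever multiplied by positive integers, so each divides its final value $f(L)\le n!$. Finally, $y_i$ divides $a(S)$. ∎

### A.4 Proof of Theorem 2

**(a)** There are $2k-1$ elements, of total size $O(m)$. For each separator, mark its nodes and scan all elements to find those that strictly contain it. These $O(k^2)$ comparisons take $O(km)$ steps. Each flower is then found by a tree search in $O(k)$ steps. The factorials need $O(n)$ multiplications, and each merge needs $O(k)$ arithmetic operations. Proposition 1 bounds the lengths of the numbers.

**(b)** For each node $u$, store the subtree of elements containing $u$. Its bags correspond to the maximal cliques of the chordal graph $G[ne(u)]$, so there are at most $\Delta$ of them. Each has size at most $\Delta+1$. The flowers of a separator $S$ lie in the subtree of any $u\in S$, and can therefore be found in $O(\Delta^2)$ steps.

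In order of nonincreasing $|S|$, compute $f(S)/f(K)$ for both ends $K$ of $S$ as follows. Traverse the flower of $S$ containing $K$, starting from $K$. Its separators have already been treated, so each $f(L)/f(K)$ costs one multiplication or division. Then apply (1) divided by $f(K)$. This takes $O(\Delta)$ operations.

Finally, fix a bag $K_0$ and traverse $\mathcal T$ to obtain all ratios $r(L)=f(L)/f(K_0)$. The signs sum to $1$, so Theorem 1(b) gives $f(K_0)=\prod_Lr(L)^{-\operatorname{sg}(L)}$. This yields all weights and $|MEC(G)|$ in $O(n)$ further operations.

**(c)** Multiply the incidence matrix of elements and nodes by its transpose. This gives all intersection sizes, and hence all containments and the required flowers, in time $O(n^{\omega+\varepsilon})$.

Put $\beta=\lceil\sqrt n\rceil$. Cut the sorted list of separators after every $\beta$ entries, and also wherever $\lfloor|S|/\beta\rfloor$ changes. This gives $O(\beta)$ *phases*. Each has at most $\beta$ separators, whose sizes differ by less than $\beta$. It suffices to simulate one phase of Algorithm 1 in time $\tilde O(\beta^{\omega+2+\varepsilon})$. Note that $n^2\le\beta^{\omega+2}$.

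*Delaying the multiplications.* Let $a_0$ denote the values at the start of the phase. Call a component of the forest at that moment *active* if it contains an end of a separator of the phase. There are at most $2\beta$ active components. For each one we store a multiplier $\mu_C$, initially $1$, such that $a(L)=\mu_Ca_0(L)$ on $C$. Values of separators added during the phase are stored explicitly.

The phase uses at most $2\beta$ flowers. For each such flower $F$, let $s_F$ be the size of the separator for which it is used. For each active $C$ define
$$Z(F,C)=\sum_{L\in F\cap C}\operatorname{sg}(L)(|L|-s_F)!\,a_0(L).$$
When $F$ is used, each of its elements lies in an active component or is a separator added earlier in the phase. Its sum in Algorithm 1 is therefore $\sum_C\mu_CZ(F,C)$ plus at most $\beta$ explicit terms.

Given the numbers $Z(F,C)$, each merge, including its updates, takes $O(\beta)$ operations on $O(n\log n)$-bit integers. At the end of the phase we multiply out all values with $O(n)$ such operations. The total time for this part is $\tilde O(n^2)$.

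*Shortening the coefficients.* Let $s$ be the largest separator size in the phase, and put $e_L=\max(|L|-s,0)$. Define
$$\hat a(L)=e_L!\,a_0(L),\qquad A_{F,L}=\begin{cases}\operatorname{sg}(L)\,(|L|-s_F)!/e_L!&\text{if }L\in F,\\0&\text{otherwise.}\end{cases}$$
Then $Z(F,C)=\sum_{L\in C}A_{F,L}\,\hat a(L)$. For $L\in F$ we have $0\le|L|-s_F-e_L\le s-s_F<\beta$. Up to sign, $A_{F,L}$ is thus a product of fewer than $\beta$ integers, each at most $n$. It has $O(\beta\log n)$ bits, and a balanced product computes it in time $\tilde O(\beta)$. All $O(\beta n)$ coefficients and all $\hat a(L)$ are obtained in time $\tilde O(n^2)$.

*Computing the sums.* Since $\hat a(L)\le(n!)^2$, we can write it with $\beta$ digits of $O(\beta\log n)$ bits each, in a common base that is a power of two. Split the elements of each active component into groups of at most $\beta$. There are at most $2n/\beta+2\beta=O(\beta)$ groups.

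For each group, multiply the corresponding columns of $A$ by the matrix whose rows are the digit vectors of the $\hat a(L)$. Both matrices have dimensions $O(\beta)$ and entries of $O(\beta\log n)$ bits, so this takes time $\tilde O(\beta^{\omega+1+\varepsilon})$. Shifting and adding the entries of row $F$ of the product gives the contribution of the group to $Z(F,C)$, in time $\tilde O(n)$ per row. Over all groups the time is
$$\tilde O(\beta^{\omega+2+\varepsilon}+\beta^2n)=\tilde O(\beta^{\omega+2+\varepsilon}).$$

The $O(\beta)$ phases and the final sum take time $\tilde O(\beta^{\omega+3+\varepsilon})=O(n^{(3+\omega)/2+\varepsilon})$. ∎

### A.5 Proof of Proposition 2

We encode the sets in a split graph, a standard device (see Borassi et al., 2016). Let $U$ be a clique made of three disjoint $d$-sets $U_0=\{1,\dots,d\}$, $U_1$ and $U_2$. Extend $X_i$ to a set $A_i$ of size $d$ using nodes of $U_1$. Extend $(U_0\setminus Y_j)\cup U_1$ to a set $B_j$ of size $2d$ using nodes of $U_2$. Then $A_i\subset B_j$ exactly when $X_i\cap Y_j=\emptyset$.

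For each of these $2q$ sets, add a new node with that set as its neighborhood. The resulting graph has a clique tree that is a star, with center $U$ and separators $A_i$ and $B_j$. Clearly $f(U)=1$. Equation (1) at a leaf shows that each leaf bag has the same weight as its separator. Equation (1) at the center gives
$$f(B_j)=d!,\qquad f(A_i)=(2d)!+c_i\big((d+1)!-d!\big)\,d!,$$
where $c_i$ counts the indices $j$ with $A_i\subset B_j$. By Theorem 1(a),
$$|MEC(G)|=(3d)!+2d\,(2d)!\sum_jf(B_j)+d\cdot d!\sum_if(A_i),$$
which is the stated formula. Its residue modulo a prime larger than $\max(q^2,d)$ also determines $c$.

Now take any graph on $\{1,\dots,q\}$. With $X_i=Y_i=ne(i)$, the number $c$ counts ordered pairs without a common neighbor. Next add new points $1',\dots,q'$, and use
$$X_i=ne(i)+i',\qquad Y_j=ne(j)\cup\{l':l\in ne(j)\}.$$
This counts the nonadjacent ordered pairs without a common neighbor. The difference of the two counts is twice the number of edges that lie in no triangle. So two MEC sizes, on $O(q)$ nodes each, decide whether there is a triangle. ∎

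### A.6 Proof of Lemma 2

List $P=pa_D(v)$ as $p_1,\dots,p_r$ in topological order. Let $i$ be the largest index for which $p_i$ has a parent $x\notin P$, with $i=0$ if there is none. Put $S=\{p_1,\dots,p_i\}$. For $j>i$ we have $pa_D(p_j)=\{p_1,\dots,p_{j-1}\}$. Hence $(S,P+v)$ is a block.

We check that $S\in\mathcal S_v$. This is clear for $i=0$. Otherwise $x\to p_i\to v$ and $x\notin P$, so $x$ is neither $v$ nor a neighbor of $v$. Since $pa_D(p_i)$ is a clique, $x$ is adjacent to all of $S$. Any other common neighbor $y$ of $x$ and $v$ is either some $p_j$ with $j>i$ or a child of $v$. In both cases acyclicity forces $x\to y$. The first case contradicts the choice of $i$, and the second gives the v-structure $x\to y\leftarrow v$. Thus $S=ne(x)\cap ne(v)$.

Choose $K\supseteq P+v$ maximal subject to $(S,K)$ being a block. Suppose $K$ is not a maximal clique. Among the nodes outside $K$ adjacent to all of $K$, let $z$ be the first in a topological order of $D$. By the block condition, $z$ is a child of every node of $K\setminus S$, including $v$. By acyclicity it is then a child of every node of $S$. A parent of $z$ outside $K$ would be adjacent to all of $K$ and would precede $z$. So $pa_D(z)=K$, and $(S,K+z)$ is a block, a contradiction. Hence $K$ is a bag. ∎

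### A.7 Proof of Theorem 3

**(a)** Fix an admissible pair $(S,K)$. By Lemma 1, the DAGs with this block split into groups, each containing one DAG for every order of $K\setminus S$. In these DAGs, $v$ can have parent set $P$ only if $S\subseteq P\subseteq K-v$.

For such a $P$, put $d=|K|-|S|-1$ and $j=|P|-|S|$. In each group, $j!\,(d-j)!$ DAGs give $v$ the parent set $P$, and $d!$ give it the parent set $S$. So at most $N_v(S)/\binom dj\le M_v/\binom dj$ DAGs have both the block $(S,K)$ and the parent set $P$. By Lemma 2,
$$N_v(P)\le\sum_{\substack{(S,K)\text{ admissible}\\S\subseteq P\subseteq K-v}}M_v\binom{|K|-|S|-1}{|P|-|S|}^{-1}.$$
If $P\notin\mathcal H_v(\lambda)$, each of the at most $n^2$ terms is less than $M_v/(\lambda n^2)$. Then $N_v(P)<M_v/\lambda$.

**(b)** Since $\binom dj\ge2^{\min(j,d-j)}$, only $O(\log(2\lambda n))$ values of $j$ satisfy $\binom dj\le\lambda n^2$. Each contributes at most $\lambda n^2$ sets for each of the at most $n^2$ admissible pairs. Subsets of a given size can be generated in $O(n)$ steps each.

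**(c)** Given $D$, let $P=pa_D(v)$ and take $S$ from Lemma 2. Move $v$ to the front of $(P+v)\setminus S$, keeping the order of the other nodes. By Lemma 1 this gives $D'\in MEC(G)$, with $pa_{D'}(v)=S\in\mathcal S_v$.

Let $u$ be the last node of $P+v$ in $D'$. Then $P+v=pa_{D'}(u)+u$. We recover $D$ from $D'$ by directing all edges between $P$ and $v$ toward $v$. The map $D\mapsto(D',u)$ is therefore injective, and
$$|MEC(G)|\le n\sum_{S\in\mathcal S_v}N_v(S)\le n^2M_v.\qquad∎$$

### A.8 Proof of Theorem 4

We claim that $\mathcal L_i$ consists of all results of the first $i$ interventions whose classes have size at least $\theta$. This holds for $i=0$.

Let $R'$ be such a result for $i\ge1$. It refines a result $R$ of the first $i-1$ interventions, and $R\in\mathcal L_{i-1}$ by induction. Let $C$ be the chain component of $v_i$ in $R$. Let $P$ be the parent set of $v_i$ within $C$ that defines $R'$. By (F1) and (F2), with $N_{v_i}$ and $M_{v_i}$ computed in $C$,
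$$|MEC(R')|=|MEC(R)|\,\frac{N_{v_i}(P)}{|MEC(C)|}.\tag{3}$$
Hence $N_{v_i}(P)\ge|MEC(C)|/\lambda_R\ge M_{v_i}/\lambda_R$. By Theorem 3(a) the set $P$ is listed, which proves the claim.

By (3) and Theorem 3(c), at each step every class has a refinement that retains at least a fraction $n^{-2}$ of it. So $W(T)\ge\theta$, and the output is correct.

The classes in $\mathcal L_{i-1}$ are disjoint, so $\sum_R\lambda_R\le|MEC(G)|/\theta=n^{2t}$. By Theorem 3(b), each step examines $n^{2t+O(1)}$ parent sets, each in polynomial time. To find the best design, evaluate the affordable ones among the at most $n^b+1$ sets of at most $b$ nodes. ∎

### A.9 Proof of Proposition 3

We reduce from Dominating Set, which is NP-hard and is W[2]-hard in the solution size (Downey and Fellows, 1995). Take an instance with $h$ nodes and solution size $1\le b\le h$. Put
$$u=2b(h+b),\qquad t=u-h-b,\qquad\ell=3(h+1)u.$$
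Bernoulli's inequality gives $t^b\ge u^b/2$.

Let $U$ be a clique of size $u$ that contains the $h$ original nodes. For each original node $j$, extend its closed neighborhood in the instance to a set $S_j$ of size $h$, using nonoriginal nodes of $U$. Add a set $Z_j$ of $\ell$ new nodes, and make $K_j=S_j\cup Z_j$ a clique. Original nodes cost $1$ and all other nodes cost $b+1$. Adding targets never increases $W$, so it suffices to consider sets $T$ of exactly $b$ original nodes.

The star with center $U$ is a clique tree. All separators have size $h$, so their flowers are single bags. By Theorem 1, $f(U)=\ell!^{\,h}$ and $f(K_j)=(u-h)!\,\ell!^{\,h-1}$. Every member of the MEC has an initial bag (Wienöbst et al., 2021, Corollary 2), which leaves two kinds of DAG:

- There are $\Phi=(h+\ell)!\,(u-h)!\,\ell!^{\,h-1}$ DAGs with $K_j$ initial. They are obtained by listing $K_j$, then $U\setminus S_j$, then the other sets $Z_i$, each in an arbitrary order. Indeed, these orientations are valid and distinct, and there are $\Phi$ of them.
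- There are $u!\,\ell!^{\,h}\le(u/\ell)^h\Phi\le(u/\ell)\Phi$ DAGs with $U$ initial.

Suppose $T$ is not dominating, so that it misses some $S_j$. The DAGs with $K_j$ initial and with $T$ in a fixed order at the start of $U\setminus S_j$ lie in one class. Hence $W(T)\ge\Phi/u^b$.

Suppose $T$ is dominating, and fix a class. The parent sets of the targets determine their positions in each of the orders above. Let $i=|T\cap S_j|\ge1$. Among the DAGs with $K_j$ initial, the fraction in the class is at most
$$\frac{(h+\ell-i)!}{(h+\ell)!}\cdot\frac{(u-h-b+i)!}{(u-h)!}\le\ell^{-i}\,t^{-(b-i)}\le\frac u\ell\,t^{-b}.$$
Among the DAGs with $U$ initial, the fraction is at most $(u-b)!/u!\le t^{-b}$. Therefore
$$W(T)\le(h+1)\,\frac u\ell\cdot\frac{\Phi}{t^b}\le\frac23\cdot\frac{\Phi}{u^b}.$$

So the optimum is below $\Phi/u^b$ exactly when a dominating set of size $b$ exists. The construction takes polynomial time and preserves $b$. ∎
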